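# A Schoenberg–Whitney theorem for principal varying coefficient models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many observations identify a principal varying coefficient model, and where their index values must lie. With $p$ predictors, $K$ B-splines and $r$ principal functions, the model has $d=r(K+p-r)$ parameters. We show that a generic coefficient matrix is locally identified if and only if every $k$ consecutive B-splines cover at least $rk$ observations and the design matrix has rank at least $d$. If that rank exceeds $d$, identification is global. If it equals $d$, the number of complex solutions is an explicit count of Young tableaux, which completes a necessary and sufficient condition for global identification. The surplus in the same inequalities determines which moments of the Cramér–Rao bound are finite. For continuous splines with knots at sample quantiles, $d+1$ observations are necessary and sufficient.

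**KEYWORDS** B-splines; Fisher information; identifiability; reduced rank; Young tableaux

## 1. Introduction

The varying coefficient model (VCM) of [1] lets the effects of $p$ predictors change with an index variable,
$$Y_i=\mathbf g^{\mathrm T}(T_i)\mathbf X_i+\epsilon_i,\qquad i=1,\dots,n.$$
In the principal VCM of [2], the components of $\mathbf g$ are linear combinations of $r$ unknown functions. Low-rank estimators of this kind were studied in [3–5]. In particular, Zhao et al. [5] use a B-spline basis $\mathbf B=(B_1,\dots,B_K)^{\mathrm T}$ and solve
$$\min_{\operatorname{rank}(\Theta)\le r}\ \sum_{i=1}^n\{Y_i-\mathbf X_i^{\mathrm T}\Theta\mathbf B(T_i)\}^2,\tag{1}$$
where our $p\times K$ matrix $\Theta$ is the transpose of theirs. They call $d=r(K+p-r)$ the effective number of parameters. However, their analysis of (1) assumes a design matrix of full column rank. This requires $n\ge Kp$, and then the model is identified without the rank constraint. We ask what happens between $d$ and $Kp$ observations.

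For a single spline, identification is settled by the Schoenberg–Whitney theorem [6,7]: each B-spline must be assigned an observation of its own inside its support. Under a rank constraint the problem is nonlinear, since observations in one part of the domain carry information about loadings needed in another.

The closest earlier results concern low-rank matrix recovery. It is known that $d+1$ generic measurements determine a generic matrix of rank $r$ [8,9], also when the measurements have rank one [10]. Gesmundo et al. [11] extended this to generic measurements from any irreducible variety that spans the dual space. Recovery of all low-rank matrices at once is studied in [12]. These results do not apply here, because $\mathbf B(t)$ is only piecewise polynomial and each piece lies in a small coordinate subspace. Indeed, $d+1$ observations can be far too few. Work on matrix completion [13,14] does treat fixed observation patterns, but there both factors of each measurement are coordinate vectors.

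We allow the vectors $\mathbf B(T_i)$ to be arbitrary and fixed. For every basis and every true matrix of rank $r$, we find the rank of the Fisher information and, for Gaussian predictors, the tail exponent of its inverse. We also give a uniqueness condition that contains the generic rank-one result as a special case. Our main result, for B-splines, counts the solutions in the remaining boundary case and thereby characterizes the identifying designs.

Section 2 treats general bases, and Section 3 contains the main theorem. Section 4 compares two rules for placing knots and works out an example. Section 5 concludes. All proofs are in the Appendix.

## 2. Identification in principal varying coefficient models

We condition on $T_1,\dots,T_n$ and write $b_i=\mathbf B(T_i)$. In this section the $b_i$ are arbitrary vectors in $\mathbb R^K$. Our conditions are as follows.

(A1) $\mathbf g(t)=\Theta_0\mathbf B(t)$, where $\Theta_0$ has rank $r$ and $1\le r<\min(p,K)$.

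(A2) Given the index values, $(\mathbf X_1,\dots,\mathbf X_n)$ has a Lebesgue density.

By (A1), we study the spline model that is actually fitted, without approximation error. Let $Z$ denote the design map $\Theta\mapsto(\mathbf X_i^{\mathrm T}\Theta b_i)_{i\le n}$. Identification concerns the solutions of
$$Z\Theta=Z\Theta_0,\qquad\operatorname{rank}(\Theta)\le r.\tag{2}$$
Solutions are real unless we call them complex. Let $\mathcal T$ be the tangent space at $\Theta_0$ to the matrices of rank $r$, so that $\dim\mathcal T=d$. Let $\mathcal I$ be the Gram matrix of $Z$ in an orthonormal basis of $\mathcal T$. It is the Fisher information when the errors are standard normal.

For $S\subseteq\{1,\dots,n\}$, let $L_S$ be the span of $\{b_i:i\in S\}$, and put
$$\ell(S)=\dim L_S,\qquad\rho(S)=\dim\Theta_0L_S,\qquad f(S)=r\{K-\ell(S)\}+(p-r)\{r-\rho(S)\}.$$
As the proofs show, $f(S)$ parameters remain free if $\mathbf g(T_i)$ is revealed for every $i\in S$. We define the *surplus* by
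$$\tau=\min_{S:\ \ell(S)<K}\{n-|S|-f(S)\}.$$
Taking $S=\emptyset$ gives $\tau\le n-d$.

**Theorem 2.1:** *Under (A1) and (A2), the following hold with probability one.*

*(i) The rank of $\mathcal I$ is $d+\min(\tau,0)$. If $\tau\ge0$, then $\Theta_0$ is an isolated solution of (2). If $\tau<0$, the solutions contain a manifold of dimension $-\tau$ through $\Theta_0$.*

*(ii) If $\tau\ge0$, and $n-|S|>f(S)$ whenever $\rho(S)<r$, then $\Theta_0$ is the only complex solution. In particular, this holds if $\tau\ge1$.*

**Remark 2.1:** Rescaling $\mathbf X_i$ does not change (2), so one predictor may be an intercept. The rank formula comes from Rado's theorem [15]. Matroid counts play a similar role in the rigidity of body–bar frameworks [16].

We say that $\Theta_0$ is in *general position* if $\rho(S)=\min\{r,\ell(S)\}$ for all $S$. This holds for almost every $\Theta_0$, by which we mean $\Theta_0=UC$ for Lebesgue almost every $U\in\mathbb R^{p\times r}$ and $C\in\mathbb R^{r\times K}$. Let $z_q$ be the almost sure rank of the design matrix of the ordinary VCM with $q$ predictors. Thus $z_p=\operatorname{rank}(Z)$.

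**Corollary 2.1:** *Under (A1) and (A2), if $\Theta_0$ is in general position, then almost surely*
$$\operatorname{rank}(\mathcal I)=\min\{z_p,\ z_r+r(p-r)\}.\tag{3}$$
*Hence $\Theta_0$ is isolated if and only if $z_r=rK$ and $z_p\ge d$. It is the only complex solution if $z_r=rK$ and $z_p>d$.*

Formula (3) gives the effective number of parameters at every sample size. Full column rank is needed for only $r$ predictors. The next corollary gives the consequences for estimation and variable selection.

**Corollary 2.2:** *Assume (A1), (A2) and $z_r=rK$.*

*(i) Suppose $z_p>d$. For almost every $\Theta_0$ and almost every value of the predictors, the following holds. If the errors are independent $N(0,\sigma^2)$ and $\sigma\to0$, then (1) has a unique minimizer $\widehat\Theta$ with probability tending to one, and $(\widehat\Theta-\Theta_0)/\sigma$ converges in distribution to $N(0,\mathcal I^{-1})$ on $\mathcal T$.*

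*(ii) Suppose $r<s<p$ and $z_s>r(K+s-r)$. For almost every $\Theta_0$ supported on a given set of $s$ rows, it is almost surely the only solution of (2) with at most $s$ nonzero rows, however large $p$ is.*

The size of the surplus measures how stable the identification is.

**Theorem 2.2:** *Assume (A1) and $\tau\ge0$. Let the $\mathbf X_i$ be independent $N(0,\Sigma_i)$ with $\Sigma_i$ nonsingular. There are $c,C>0$, not depending on $t$, such that for all small $t>0$,*
$$c\,t^{\tau+1}\le P\{\lambda_{\min}(\mathcal I)\le t^2\}\le C\,t^{\tau+1}\log^{2n}(1/t).$$
*Consequently, for $\alpha>0$, $E(\operatorname{tr}\mathcal I^{-1})^\alpha<\infty$ if and only if $2\alpha<\tau+1$. The Cramér–Rao bound has a finite mean if and only if $\tau\ge2$.*

One may also ask that all matrices of rank at most $r$ be distinguished by the same data. Let $\varphi(k)=q(p+k-q)$ with $q=\min(2r,p,k)$. This is the dimension of the set of $p\times k$ matrices of rank at most $2r$.

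**Theorem 2.3:** *The map $Z$ is injective on the real matrices of rank at most $r$ for Lebesgue almost all predictors if and only if $n-|S|\ge\varphi\{K-\ell(S)\}$ for every $S$.*

## 3. Identifying designs for B-splines

We now add the following condition.

(B1) $B_1,\dots,B_K$ are the B-splines of order $m\ge1$ on $[0,1]$ with simple interior knots. The $T_i$ are distinct points of $(0,1)$, and none is a knot.

For $J\subseteq\{1,\dots,K\}$, let
$$N(J)=\#\{i:\ B_k(T_i)\ne0\text{ for some }k\in J\}$$
be the number of observations *covered* by $J$. A *block* is a set of consecutive indices. We show in the Appendix that
$$z_q=\min_J\{N(J)+q(K-|J|)\},\tag{4}$$
and that $z_r=rK$ is equivalent to
$$N(J)\ge r|J|\quad\text{for every block }J.\tag{SW}$$
For $r=1$, this is the classical Schoenberg–Whitney condition.

A *tableau* is an $r\times(p-r)$ array with entries in $\{1,\dots,K\}$ that increase weakly along rows and strictly down columns. Let $\mu_k$ be the number of its entries equal to $k$. We call the tableau *admissible* if
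$$\sum_{k\in J}(r+\mu_k)\le N(J)\quad\text{for every block }J.\tag{5}$$
By Hall's theorem, this means that each $B_k$ can be assigned $r+\mu_k$ observations of its own inside its support. Let $D$ be the number of admissible tableaux.

The knots and index values form an *identifying design* if $\Theta_0$ is the only solution of (2) for almost every $\Theta_0$ and Lebesgue almost all predictors.

**Theorem 3.1:** *Assume (A1), (A2) and (B1). For almost every $\Theta_0$, the following hold with probability one.*

*(i) If (SW) fails or $z_p<d$, then (2) has a continuum of real solutions.*

*(ii) If (SW) holds and $z_p=d$, then (2) has exactly $D\ge1$ complex solutions.*

*(iii) If (SW) holds and $z_p>d$, then (2) has exactly one complex solution.*

*Moreover, the design is identifying if and only if it falls under (iii), or under (ii) with $D=1$.*

**Remark 3.1:** Several classical counts are special cases of (ii). Without interior knots every tableau is admissible, and $D$ is Giambelli's degree of the determinantal variety [17]. For $m=1$ and $n=d$, it is a Kostka number from Schubert calculus [18]. For $r=1$ and $n=d$, it is the degree of a reciprocal linear space, computed in [19]. Our proof takes the closure of a linear space in a product of projective spaces, an idea used in [20,21]. The main step is to exclude solutions at infinity, and this uses the total positivity of B-splines.

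**Remark 3.2:** Nonreal solutions occur in conjugate pairs. If $D$ is even in case (ii), there is therefore a second real solution almost surely.

**Remark 3.3:** By Lemma A.2, in general position
$$\tau=\min_{J\ne\emptyset}\big[N(J)-\max\{r|J|,\ d-p(K-|J|)\}\big].$$
Likewise, the condition in Theorem 2.3 becomes $N(J)\ge\varphi(|J|)$ for every block. Blocks separated by $m-1$ indices cover disjoint sets of observations. Hence injectivity requires $n\ge qp\lfloor K/(q+m-1)\rfloor$, where $q=\min(2r,p)$. For fixed $r$ and $m$ this is of order $Kp$, wherever the observations are placed.

## 4. Knot placement and a numerical example

### 4.1. Two rules for the knots

Let $H=K-m+1$ be the number of knot intervals. We speak of *quantile knots* if exactly $\lfloor jn/H\rfloor$ observations lie to the left of the $j$th interior knot.

**Corollary 4.1:** *Under (B1) with $m\ge2$, a design with quantile knots is identifying if and only if $n\ge r(K+p-r)+1$.*

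**Corollary 4.2:** *Let the knots be equally spaced and the $T_i$ independent and uniform. Fix $r$ and $m$, let $K\to\infty$, and let $p>r$ vary arbitrarily. Suppose $n>d$ and $n/(K\log K)\to c\in[0,\infty]$. The probability that the design is identifying tends to one if $c>1/m$, and to zero if $c<1/m$.*

### 4.2. Example

The simulation in [5] uses cubic splines with $K=6$, $r=2$ and ten active predictors. Take these dimensions with quantile knots and $p=10$, so that $d=28$.

For $n=28$, the three intervals contain 9, 9 and 10 observations, and (5) reduces to
$$\mu_1\le7,\qquad\mu_1+\mu_2\le14,\qquad\mu_5+\mu_6\le15.$$
Weyl's dimension formula gives $143\cdot495=70{,}785$ tableaux in all. The first inequality excludes $\binom{12}{4}=495$ of them, the second a further four, and the third one more. Thus $D=70{,}285$. Table 1 lists the other thresholds.

**Table 1.** Thresholds for $m=4$, $K=6$, $r=2$, $p=10$, quantile knots and almost every $\Theta_0$.

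| Property | Sample size |
|---|---|
| A continuum of solutions | $n\le27$ |
| Exactly 70,285 complex solutions | $n=28$ |
| Identifying design | $n\ge29$ |
| Cramér–Rao bound with finite mean (Gaussian predictors) | $n\ge30$ |
| Injectivity on all matrices of rank at most two | $n\ge48$ |
| Full column rank, as assumed in [5] | $n\ge60$ |

By Corollary 2.2(ii), 29 observations still suffice when the ten active predictors are unknown.

## 5. Conclusion

We have characterized the spline designs that identify a principal VCM. The count $r(K+p-r)$ gives the required rank of the design matrix to within one. In addition, the index values must satisfy an $r$-fold Schoenberg–Whitney condition.

The results concern the spline model with correctly specified rank. They do not provide an algorithm for (1) or a risk bound at a fixed noise level. In the boundary case $z_p=d$, we have not determined the distribution of the number of real solutions, nor the number of complex solutions for tied index values or other bases.

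## Appendix

Write $x=(x_1,\dots,x_n)$ for the values of the predictors. Let $\mathcal V$ be the variety of complex $p\times K$ matrices of rank at most $r$. It is irreducible of dimension $d$. A property holds *generically* if it holds outside a proper algebraic subset. It then holds for almost all real $x$ and $\Theta_0$. We use four published results.

- **Rado [15].** For subspaces $W_1,\dots,W_n$, generic vectors $w_i\in W_i$ span a space of dimension $\min_S\{n-|S|+\dim\sum_{i\in S}W_i\}$.
- **de Boor [7].** For $t_1<\dots<t_j$ and $k_1<\dots<k_j$, the matrix $(B_{k_b}(t_a))_{a,b}$ is nonsingular if and only if all its diagonal entries are nonzero.
- **Kleiman [22].** In a complex homogeneous variety, generic translates of subvarieties whose codimensions sum to the ambient dimension meet transversally in finitely many points. These points avoid any prescribed proper closed subsets of the subvarieties.
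- **Pieri [18].** Let $F_k\subseteq\mathbb C^p$, $k\le K$, be generic linear subspaces of dimensions $p-r+1-\mu_k$, where $0\le\mu_k\le p-r$ and $\sum\mu_k=r(p-r)$. The number of $r$-dimensional subspaces that meet every $F_k$ nontrivially is the number of tableaux with content $\mu$.

**Lemma A.1:** *Fix $S\subseteq\{1,\dots,n\}$.*

*(a) Let $\mathcal Y$ be a constructible set of nonzero complex matrices $\Delta$ with $\Delta b_i\ne0$ for all $i\notin S$. Suppose that $\dim\mathcal Y<n-|S|$, or that equality holds and $\mathcal Y$ is invariant under nonzero scalars. Then, for generic $x$, no $\Delta\in\mathcal Y$ satisfies $Z\Delta=0$.*

*(b) Let $\mathcal W$ be $\mathcal V$ or a single point. Let $\Delta(\xi)$ and $A(\xi)\in\mathcal W$ be polynomial maps with real coefficients. Let $\Omega$ be a nonempty Zariski open set of $\xi$ on which $\Delta(\xi)b_i=0$ exactly for $i\in S$. Suppose the pairs $(x,A(\xi))$ with $\xi\in\Omega$ and $Z\Delta(\xi)=0$ are Zariski dense in $\mathbb C^{np}\times\mathcal W$. Then the pairs obtained from real $x$ and $\xi$ have positive measure.*

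**Proof:** (a) Each $\Delta$ imposes at least $n-|S|$ independent linear conditions on $x$. The set of pairs $(\Delta,x)$ with $Z\Delta=0$ thus has dimension at most $\dim\mathcal Y+np-(n-|S|)$. In the scale invariant case, its nonempty fibres over $x$ have positive dimension. In both cases its projection to $x$ has dimension less than $np$.

(b) The pairs $(\xi,x)$ form a vector bundle over $\Omega$, which is irreducible. Solving each nontrivial equation for one coordinate of $x_i$ identifies a dense open part of the bundle, over the reals, with a Zariski open subset of affine space. Its real points are therefore Zariski dense. The map to $\mathbb C^{np}\times\mathcal W$ is dominant, so it is a submersion into the smooth locus on a nonempty Zariski open set. That set contains a real point, near which the real map is open. ■

**Proof of Theorem 2.1:** Let $\mathcal V_S$ consist of the $\Theta\in\mathcal V$ that agree with $\Theta_0$ on $L_S$. Write $\ell=\ell(S)$ and $\rho=\rho(S)$. In real bases adapted to $L_S$ and $\Theta_0L_S$, these matrices are
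$$\begin{pmatrix}A&P\\0&Q\end{pmatrix},\qquad\operatorname{rank}(Q)\le r-\rho.$$
Here $A$ is a fixed $\rho\times\ell$ matrix of rank $\rho$, and $P$ is free. Hence
$$\dim\mathcal V_S=\rho(K-\ell)+(r-\rho)(p-r+K-\ell)=f(S).$$
At $\Theta_0$ the block $Q$ has rank exactly $r-\rho$, so $\mathcal V_S$ is smooth there. If $\rho=r$, then $\mathcal V_S$ is an affine space.

In a basis adapted to the column space of $\Theta_0$, an element of $\mathcal T$ has $r$ arbitrary rows and $p-r$ rows in the row space of $\Theta_0$. Therefore $\mathcal T_S=\{\Delta\in\mathcal T:\Delta L_S=0\}$ has dimension $f(S)$. It contains the tangent space of $\mathcal V_S$ at $\Theta_0$, and so equals it.

(i) Let $W_i$ be the space of functionals $\Delta\mapsto v^{\mathrm T}\Delta b_i$ on $\mathcal T$, with $v\in\mathbb R^p$. The common kernel of the $W_i$, $i\in S$, is $\mathcal T_S$. Rado's theorem gives
$$\operatorname{rank}(\mathcal I)=\min_S\{n-|S|+d-f(S)\}=d+\min(\tau,0).\tag{A.1}$$
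If $\tau\ge0$, then $Z$ is an immersion at $\Theta_0$, and $\Theta_0$ is isolated.

If $\tau<0$, take a minimizing $S$. Since $\mathcal T_S$ has codimension $d-f(S)$, the rank of $Z$ on $\mathcal T_S$ is at least $n-|S|$. The equations indexed by $S$ hold identically on $\mathcal V_S$, so the other $n-|S|$ have independent differentials at $\Theta_0$. The implicit function theorem gives a real solution manifold of dimension $f(S)-(n-|S|)=-\tau$.

(ii) For a second complex solution $\Theta$, put $\Delta=\Theta-\Theta_0$ and $S=\{i:\Delta b_i=0\}$. Then $\Delta\in\mathcal V_S-\Theta_0$. If $\rho(S)<r$, this set has dimension less than $n-|S|$. If $\rho(S)=r$, it is a linear space of dimension at most $n-|S|$. Apply Lemma A.1(a) to each of the finitely many $S$. ■

**Proof of Corollary 2.1:** Rado's theorem on the space of all $q\times K$ matrices gives
$$z_q=\min_S\{n-|S|+q\ell(S)\}.\tag{A.2}$$
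In general position, $d-f(S)=\min\{p\ell(S),\ r\ell(S)+r(p-r)\}$. Thus (A.1) gives (3), and the criterion for isolation follows because $z_r\le rK$. If $\rho(S)<r$, then
$$n-|S|-f(S)=n-|S|+p\ell(S)-d\ge z_p-d,$$
so Theorem 2.1(ii) gives the last claim. ■

**Proof of Corollary 2.2:** (i) The set of $(x,\Theta_0)$ with a second complex solution is constructible. Its real points have measure zero by Corollary 2.1, so it is not Zariski dense. For generic $x$, the map $Z:\mathcal V\to\overline{Z\mathcal V}$ is therefore birational. It restricts to an isomorphism $\mathcal V\cap Z^{-1}(O)\to O$ for some dense Zariski open $O$, and $Z\Theta_0\in O$ for almost every $\Theta_0$.

It follows that $\Theta_j\in\mathcal V$ and $Z\Theta_j\to Z\Theta_0$ imply $\Theta_j\to\Theta_0$. Near $Z\Theta_0$, the real fitted values thus form a smooth manifold with tangent space $Z\mathcal T$. For $\mathbf Y$ near $Z\Theta_0$, its nearest point on this manifold is unique and depends smoothly on $\mathbf Y$. The derivative at $Z\Theta_0$ is the orthogonal projection onto $Z\mathcal T$. The delta method proves the claim.

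(ii) Corollary 2.1 excludes other solutions on the true support. Any other set of $s$ rows omits an active row $j$. For almost every $\Theta_0$, we have $(\Theta_0b_i)_j\ne0$ whenever $b_i\ne0$. Every competitor on that set therefore has $(\Theta-\Theta_0)b_i\ne0$ for at least $z_s$ fixed indices. These competitors form a variety of dimension $r(K+s-r)<z_s$, and Lemma A.1(a) applies. ■

**Proof of Theorem 2.2:** For the lower bound, take $S$ attaining $\tau$. Choose $f(S)-1$ observations outside $S$, and a unit $\Delta\in\mathcal T_S$, depending measurably on them alone, that their rows of $Z$ annihilate. The remaining $\tau+1$ values $\mathbf X_i^{\mathrm T}\Delta b_i$ outside $S$ are conditionally independent centred normals with bounded variances. Hence $P(\|Z\Delta\|\le t)\ge ct^{\tau+1}$.

For the upper bound, we may assume that $\|b_i\|\le1$ and that $t$ is a power of $1/2$. Put $w=\log(1/t)$. For small $t$, $P(\|Z\|>w)\le t^{\tau+1}$. If $\|Z\|\le w$ and $\lambda_{\min}(\mathcal I)\le t^2$, then $\|Z\Delta\|\le2tw$ on a cap of the unit sphere of $\mathcal T$ with area at least $ct^{d-1}$. By Markov's inequality and Fubini's theorem,
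$$P\{\lambda_{\min}(\mathcal I)\le t^2\}\le t^{\tau+1}+Ct^{1-d}w^n\int\prod_{i=1}^n\frac{t}{\max(t,\|\Delta b_i\|)}\,\mathrm d\Delta,\tag{A.3}$$
where the integral is over that sphere.

Split the sphere into $O(w^n)$ cells on which $t^{a_i}/2<\max(t,\|\Delta b_i\|)\le t^{a_i}$, with each $t^{a_i}\in[t,1]$ a power of $1/2$. Fix a nonempty cell, and let $S(u)=\{i:a_i>u\}$ for $0\le u\le1$. Its points lie within distance $Ct^u$ of $\mathcal T_{S(u)}$ for every $u$, and so do their multiples by scalars in $[0,1]$. In an orthonormal basis adapted to these nested subspaces, this bounds each coordinate. The area of the cell is therefore at most
$$C\,t^{\int_0^1\{d-f(S(u))\}\,\mathrm du}.$$
On the cell, the integrand in (A.3) is at most $Ct^{\int_0^1(n-|S(u)|)\,\mathrm du}$.

If $\ell(S(u))=K$, then $\mathcal T_{S(u)}=\{0\}$. This forces $1\le Ct^u$, that is, $u\le C/w$. For every other $u$, we have $d-f(S(u))+n-|S(u)|\ge d+\tau$. Since $t^{-C/w}$ is bounded, each cell contributes at most $Ct^{d+\tau}$ to the integral. This proves the upper bound. The moment statement follows by integrating the tail, because $\lambda_{\min}^{-1}\le\operatorname{tr}\mathcal I^{-1}\le d\lambda_{\min}^{-1}$. ■

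**Proof of Theorem 2.3:** Injectivity means that $\ker Z$ contains no nonzero real $\Delta$ of rank at most $2r$. The complex matrices of rank at most $2r$ with $\Delta L_S=0$ form a cone of dimension $\varphi\{K-\ell(S)\}$. Sufficiency follows from Lemma A.1(a), on classifying $\Delta$ by $\{i:\Delta b_i=0\}$.

If an inequality fails, the remaining $n-|S|$ linear equations have a nonzero solution in the corresponding cone for every complex $x$. Some value $S'$ of $\{i:\Delta b_i=0\}$ then occurs for a Zariski dense set of $x$. Matrix factorization parametrizes the cone for $S'$ by a real polynomial map. Lemma A.1(b), with $\mathcal W$ a point and $\Delta\ne0$ on $\Omega$, gives a nonzero real solution for a set of $x$ of positive measure. ■

**Lemma A.2:** *Assume (B1).*

*(a) Restrict some of the $b_i$ to a set $J$ of coordinates. If the restrictions are nonzero and their span contains no coordinate vector, they are linearly independent.*

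*(b) For every strictly increasing integer-valued function $\psi$,*
$$\min_{S:\ \ell(S)<K}\big[n-|S|-\psi\{K-\ell(S)\}\big]=\min_{J\ne\emptyset}\{N(J)-\psi(|J|)\}.$$

*(c) If (SW), (5) or $N(J)\ge\varphi(|J|)$ holds for all blocks, it holds for all $J$.*

**Proof:** The supports of the B-splines are intervals whose endpoints are nondecreasing in $k$. A matching of observations to B-splines that cover them can therefore be made order preserving by swapping crossed pairs. By de Boor's theorem, the rank of any submatrix of $(B_k(T_i))$ is the size of its largest matching.

(a) Suppose there is a minimal dependent subset, with $j$ elements, and let $J'\ne\emptyset$ be the union of their supports. Its proper subsets satisfy Hall's condition. The whole subset cannot be matched, so $|J'|\le j-1$. Its rank is $j-1$, so it spans $\mathbb R^{J'}$, a contradiction.

(b) Given $J\ne\emptyset$, let $S$ be the set of observations not covered by $J$. Then $n-|S|=N(J)$ and $K-\ell(S)\ge|J|$, which gives one inequality.

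Conversely, fix $S$ with $\ell(S)<K$. By König's theorem there is a $J$ with $K-\ell(S)=|J|-j$, where $j$ is the number of observations in $S$ covered by $J$. Then $J\ne\emptyset$, $n-|S|\ge N(J)-j$ and $\psi(|J|-j)\le\psi(|J|)-j$.

(c) Split $J$ according to the connected components of the union of its open supports. Completing each part to a block does not change the observations it covers, and different parts cover disjoint sets. Each of the three lower bounds on $N(J)$ is monotone and subadditive in $J$. For $\varphi$, this follows from concavity and $\varphi(0)=0$. ■

Taking $\psi(k)=qk$ in (b) and using (A.2) proves (4). Together with (c), this shows that $z_r=rK$ is equivalent to (SW). The choices $\psi(k)=\max\{rk,d-p(K-k)\}$ and $\psi=\varphi$ give Remark 3.3.

**Proof of Theorem 3.1:** Parts (i) and (iii) follow from Theorem 2.1 and Corollary 2.1. Assume now that (SW) holds and $z_p=d$. Choose a set $I$ of $d$ observations whose rows of $Z$ are generically independent, and put
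$$\Lambda=\{\Theta:\ x_i^{\mathrm T}\Theta b_i=y_i,\ i\in I\}.$$
For generic $x$, this is a translate of $\ker Z$. By (3), the map $\mathcal V\to\mathbb C^d$ given by these rows is dominant. It therefore suffices to count $\mathcal V\cap\Lambda$ for generic $(x,y)$. By generic smoothness, this intersection is finite, transversal and contained in the smooth locus of $\mathcal V$.

Embed each column $\theta_k$ of $\Theta$ in $\mathbb P^p$ as $[1:\theta_k]$. Let $\overline{\mathcal V}$ and $\overline\Lambda$ be the closures in $(\mathbb P^p)^K$. Let $h_k$ be the hyperplane class of the $k$th factor. Write $h^\nu=\prod_kh_k^{\nu_k}$ and $\nu(J)=\sum_{k\in J}\nu_k$, where $0\le\nu_k\le p$ and $\sum_k\nu_k=d$.

*Step 1. For generic $(x,y)$, the two closures do not meet at infinity.*

A common point at infinity is the limit, as $u\to0$, of a curve $\Theta(u)\in\Lambda$ whose entries are Laurent series. Let $a_k\ge0$ be the pole order of $\theta_k(u)$, and let $\Xi$ have columns $\xi_k=\lim u^{a_k}\theta_k(u)$. Some $a_k$ is positive, and $\xi_k\ne0$ whenever $a_k>0$. The $k$th component of the limit point is $[0:\xi_k]$ if $a_k>0$, and $[1:\xi_k]$ otherwise. Minors are homogeneous in each column, so those of order $r+1$ vanish on $\overline{\mathcal V}$. Hence $\operatorname{rank}(\Xi)\le r$.

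For $i\in I$, let $a(i)=\max\{a_k:B_k(T_i)\ne0\}$. Let $b_i'$ agree with $b_i$ on $\{k:a_k=a(i)\}$ and vanish elsewhere. The leading terms of the equations of $\Lambda$ give
$$x_i^{\mathrm T}\Xi b_i'=0\ \text{ if }a(i)>0,\qquad x_i^{\mathrm T}\Xi b_i'=y_i\ \text{ if }a(i)=0.\tag{A.4}$$
Let $S=\{i\in I:a(i)>0,\ \Xi b_i'=0\}$. There are finitely many choices for $S$ and for the weak ordering of $0,a_1,\dots,a_K$. Fix one.

The vectors $b_i'$, $i\in S$, are linearly independent. Those with different values of $a(i)$ have disjoint supports. Those with a common value span no coordinate vector, since the corresponding columns of $\Xi$ are nonzero, and so Lemma A.2(a) applies to them.

Thus $\Xi$ ranges over a subset of a copy of the $p\times(K-|S|)$ matrices of rank at most $r$, which has dimension at most $d-|S|$. For each $\Xi$, (A.4) imposes $d-|S|$ independent linear conditions on $(x,y)$. The set of triples $(\Xi,x,y)$ therefore has dimension at most that of the space of $(x,y)$. Multiplying all columns with $a_k>0$ by a common nonzero scalar preserves this set. Its nonempty fibres over $(x,y)$ thus have positive dimension, and its projection is not dense.

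Consequently $|\mathcal V\cap\Lambda|$ equals the intersection number $[\overline{\mathcal V}]\cdot[\overline\Lambda]$.

*Step 2. The class $[\overline\Lambda]$ is the sum of the $h^\nu$ with $\nu(J)\le N(J)$ for all $J$.*

By Kleiman's theorem, the coefficient of $h^\nu$ is the number of points of $\Lambda$ whose columns lie in generic affine subspaces of dimensions $\nu_k$. Let $E_k$ be their direction spaces. This is a linear system of $d$ equations in $d$ unknowns with finitely many solutions. The coefficient is therefore one if $Z$ is injective on $\bigoplus_kE_k$, and zero otherwise.

If $\nu(J)>N(J)$ for some $J$, then $Z$ is not injective on $\bigoplus_{k\in J}E_k$. Suppose instead that all the inequalities hold. Consider matrices $\Delta$ whose nonzero columns are exactly those in $J\ne\emptyset$. Let $S$ be the set of observations covered by $J$ with $\Delta b_i=0$. By Lemma A.2(a), the $\Delta$ with given $J$ and $S$ form a scale invariant set of dimension at most $p(|J|-|S|)$.

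For each such $\Delta$, the requirement that its $k$th column lie in $E_k$ has codimension $p-\nu_k$ for $k\in J$, or is impossible. The requirement $Z\Delta=0$ has codimension $N(J)-|S|$ in $x$. The total codimension is
$$p|J|-\nu(J)+N(J)-|S|\ \ge\ p(|J|-|S|).$$
As in Lemma A.1(a), scale invariance shows that no such $\Delta$ exists for generic $(x,E_1,\dots,E_K)$.

*Step 3. The number $[\overline{\mathcal V}]\cdot h^\nu$ equals the number of tableaux with $\mu_k=\nu_k-r$.*

By Kleiman's theorem, it counts the $\Theta\in\mathcal V$ with $\theta_k\in A_k$, where $A_k$ is a generic affine subspace of codimension $\nu_k$. There are finitely many such $\Theta$, and each has a column space $\mathcal U$ of dimension exactly $r$. If some $\nu_k<r$, then $\theta_k$ could move within $\mathcal U\cap A_k$. There are then no solutions, and also no tableaux.

Otherwise the linear span $F_k$ of $A_k$ is generic of dimension $p-r+1-\mu_k$, and $\mathcal U$ meets every $F_k$ nontrivially. By Pieri's rule, such subspaces $\mathcal U$ are counted by the tableaux with content $\mu$. By Kleiman's theorem, each meets each $F_k$ in exactly a line. The generic affine hyperplane $A_k$ of $F_k$ meets each of these finitely many lines once. Hence the matrices $\Theta$ correspond bijectively to the subspaces $\mathcal U$.

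Steps 1–3 and Lemma A.2(c) give $|\mathcal V\cap\Lambda|=D$. Since $\Theta_0$ is a solution, $D\ge1$. This proves (ii).

*Step 4. If $D\ge2$, the design is not identifying.*

Generic $(x,\Theta_0)$ has a second complex solution $\Theta$. Some value $S$ of $\{i:(\Theta-\Theta_0)b_i=0\}$ therefore occurs for a Zariski dense set of $(x,\Theta_0)$ with $\Theta_0$ in general position. Put $\rho=\min\{r,\ell(S)\}$. In a real basis of $\mathbb R^K$ that begins with a basis of $L_S$, all these pairs of matrices have the form
$$\Theta_0=(GC_0,\ GC_1+UC_2),\qquad\Theta=(GC_0,\ GC_1'+U'C_2').$$
Here $G$ has $\rho$ columns, $C_0$ has $\ell(S)$ columns, and $U,U'$ have $r-\rho$ columns. This is a real polynomial parametrization, and both matrices always have rank at most $r$. Apply Lemma A.1(b) with $A=\Theta_0$ and with $\Delta=\Theta-\Theta_0\ne0$ on $\Omega$. It gives a second real solution for a set of $(x,\Theta_0)$ of positive measure. Together with (i)–(iii), this proves the last statement. ■

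**Proof of Corollary 4.1:** If $n<d$, then $z_p<d$. Let $n\ge d$, and note that $rK<d<pK$. Put $M_j=\lfloor jn/H\rfloor$ for $0\le j\le H$, with $M_j=0$ for $j<0$ and $M_j=n$ for $j>H$. The spline $B_k$ covers the observations with ranks in $(M_{k-m},M_k]$.

Suppose $0=s_0\le\dots\le s_K=n$ and $kn/K\le s_k\le kn/H$. Since $(k-m+1)/H\le k/K$, the observations with ranks in $(\lfloor s_{k-1}\rfloor,\lfloor s_k\rfloor]$ are covered by $B_k$. Hence $\nu_k=\lfloor s_k\rfloor-\lfloor s_{k-1}\rfloor$ satisfies $\nu(J)\le N(J)$ for all $J$.

Take $s_k=kn/K$. Each $\nu_k$ is then $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. So (SW) holds, and (4) gives $z_p=\min(n,pK)$. This proves sufficiency.

For $n=d$, take also $s_k=\min\{kn/H,\ kp,\ n-(K-k)r\}$. This concave sequence satisfies the conditions above, and its increments lie in $[r,p]$. Because $H\le K-1$ and $d-r\le(K-1)p$, it gives $\nu_K=r$. The first choice gives $\nu_K=\lceil d/K\rceil>r$.

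In both cases $\mu_k=\nu_k-r$ lies in $[0,p-r]$. Writing the entries in increasing order, row by row, produces an admissible tableau with that content. Thus $D\ge2$. ■

**Proof of Corollary 4.2:** Let $c<1/m$. There are $\lfloor H/m\rfloor$ B-splines with disjoint open supports of length $m/H$. Each covers no observation with probability $(1-m/H)^n=K^{-mc+o(1)}$. These events are negatively correlated and their expected number diverges. By Chebyshev's inequality, (SW) fails with probability tending to one.

Let $c>1/m$ and put $a=n/H$, so that $a\to\infty$. A block of length $k$ covers $k+m-1$ knot intervals, except for at most $2m$ boundary blocks, which cover at least $k/2$ intervals for large $K$. Thus $rk/EN(J)\to0$ uniformly over blocks. By Chernoff's bound, (SW) fails with probability at most
$$\sum_{k\ge1}\Big[K\exp\{-(1-o(1))(k+m-1)a\}+2m\exp\{-(1-o(1))ka/2\}\Big]\to0.$$
Also, for a sufficiently large constant $C$, every knot interval contains at most $Ca$ observations with probability tending to one.

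On these two events we check that $N(J)+pj>d$ for every $J$, where $j=K-|J|$. For $j=0$ this is the assumption $n>d$. For $j>r$, (SW) gives $N(J)+pj\ge rK+(p-r)j>d$. For $1\le j\le r$, at most $r$ knot intervals are not covered by $J$, so
$$N(J)+pj-d\ge n-d+p-rCa.$$
Finally, $n\le r(n-d+p)+rK$ and $rK\le n/2$ for large $K$. Hence $n-d+p\ge n/(2r)>rCa$. By (4), $z_p>d$, and Theorem 3.1(iii) applies. ■
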